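# A short proof of the oracle property for depth-penalized multitask regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the oracle theorem of Majumdar and Chatterjee (2018) for the one-step estimator in multitask regression with depth-based penalties. Both conclusions of the theorem follow from a single comparison of the objective function at the estimator and at the oracle least squares fit. The proof needs no epi-convergence, optimality conditions or preliminary rate of convergence. The hypothesis $p_F'(r)=O(r^{-s})$ of the theorem has to be read as an exact order, which is how the original proof uses it; with only an upper bound the statement is false. We work under a condition weaker than the exact order, and show that it is necessary for the oracle properties when the initial estimate is least squares. We also give an elementary proof of the accompanying risk bound for orthogonal designs.

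## 1 Introduction

Consider $q$ linear regressions that share a non-random $n\times p$ design matrix:

$$Y = XB_0+E.$$

The rows of the $n\times q$ matrix $E$ are independent $\mathcal N_q(0,\Sigma)$ vectors, $\Sigma$ is positive definite, and some rows of $B_0\in\mathbb R^{p\times q}$ vanish. An estimator has the oracle properties of Fan and Li (2001) if it finds the zero rows, and estimates the others with the limiting distribution of least squares on the true submodel. Majumdar and Chatterjee (2018), henceforth MC, built row penalties from data depth and linearized them around an initial estimate, following Zou and Li (2008). Their main result, Theorem 3.1 in the arXiv version, gives oracle properties of the resulting one-step estimator. This estimator is a group lasso with random weights, closely related to the adaptive group lasso (Bach, 2008; Wang and Leng, 2008).

Such theorems are usually proved in one of three ways. Zou (2006) and MC find the limit of a localized objective function, pass to its minimizer using the epi-convergence results of Geyer (1994) and Knight and Fu (2000), and then examine the Karush–Kuhn–Tucker (KKT) conditions. Zou and Zhang (2009) solve the penalized problem on the true submodel, verify the KKT conditions of the full problem, and then find the limit of the restricted solution. The third way, due to Fan and Li (2001), first proves root-$n$ consistency, next uses it to exclude the irrelevant variables, and finally expands the stationarity equation for the relevant ones. The shortest earlier proof that we know is of this kind, and is given for a single response by Ghosh et al. (2026, Theorem 5.1 and Proposition 5.2).

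In this paper we obtain the limiting distribution from the first of those three steps alone, by centering it at the oracle least squares estimate instead of at $B_0$. The noise in the relevant rows then cancels exactly, and the penalty absorbs the noise in the other rows. This centering is familiar in high-dimensional work (Zhang and Zhang, 2012; Zhang, 2013), and we do not claim it as new. The closest result is Theorem 1 of Fan et al. (2014), which shows that the one-step estimate equals the oracle estimate when the weights of the relevant variables are exactly zero. Depth-based weights need not vanish, and we control them with the Lipschitz estimate that Zou and Zhang (2009, inequality (6.3)) use in a comparison with ridge regression. Our contribution is to show that the resulting inequality proves the whole theorem, and to identify the exact condition under which the theorem holds. All proofs are in Appendix A.

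## 2 Depth-based penalties

A depth function $D(b,F)$ measures how central a point $b\in\mathbb R^q$ is for a distribution $F$. It is affine invariant, and decreases along rays from the center of $F$. MC penalize each row of the coefficient matrix by an *inverse depth* $D^-(b,F)$, which is a bounded, nonnegative, decreasing transformation of $D(b,F)$. We keep their two standing assumptions.

(A1) The reference distribution $F$ is spherically symmetric about the origin.

Under (A1) we have $D^-(b,F)=p_F(\|b\|)$ for a nondecreasing function $p_F$.

(A2) $p_F$ is concave, with a continuous derivative on $(0,\infty)$.

Thus $p_F'$ is nonnegative, nonincreasing and continuous on $(0,\infty)$, and the proofs use nothing else about depth. We set $p_F'(0)=p_F'(0+)\in[0,\infty]$.

For example, let $F$ be standard normal and $D^-=\max_x D(x,F)-D$. Halfspace depth gives $p_F(r)=\Phi(r)-1/2$. Projection depth gives $p_F(r)=r/(c+r)$, with $c=\Phi^{-1}(3/4)$.

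## 3 The one-step estimate

### 3.1 Formulation

Throughout, $p$, $q$, $\Sigma$ and $B_0$ are fixed as $n\to\infty$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for the corresponding inner product, and $\operatorname{vec}$ for the stacking of columns. Order the predictors so that $B_0=(B_{01}^T,0)^T$, where $B_{01}$ consists of the $p_1$ nonzero rows and $0<p_1<p$. Partition $X=(X_1,X_0)$ accordingly.

Let $B^*$ be an initial estimate with row norms $r_j^*$, and let $\lambda_n>0$. The one-step estimate $\hat B=(\hat B_{11}^T,\hat B_{10}^T)^T$, whose upper block has $p_1$ rows, minimizes

$$R(B)=\|Y-XB\|^2+\sum_{j=1}^p w_j\|b_j\|,\qquad w_j=\lambda_n\,p_F'(r_j^*), \tag{3.1}$$

where $b_j$ is the $j$-th row of $B$. We take $\infty\cdot 0=0$, so an infinite weight forces its row to vanish. When $X$ has full column rank, the minimizer exists and is unique by coercivity and strict convexity.

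MC start from the least squares estimate $\hat B_{\mathrm{LS}}$. As in their proof, we only need its rate.

(A3) $\sqrt n\,(B^*-B_0)=O_P(1)$.

### 3.2 Oracle properties

MC assume that $p_F'(r)=O(r^{-s})$ near zero for some $s>0$, and that $\lambda_n n^{(s-1)/2}\to\infty$. From this they deduce that the penalty on a zero row diverges. That deduction treats $O(r^{-s})$ as an exact order, since it requires $p_F'(r)\ge c_0r^{-s}$ near zero for some $c_0>0$. We assume less.

(A4) For every $M>0$, $\ \lambda_n\,p_F'(M/\sqrt n)/\sqrt n\to\infty$.

The conditions of MC, read in this way, imply (A4): the quantity in (A4) is eventually at least $c_0M^{-s}\lambda_n n^{(s-1)/2}$.

**Theorem 3.1.** *Assume (A1)–(A4). Suppose that $X^TX/n\to C$ with $C$ positive definite, and that $\lambda_n/\sqrt n\to0$. Let $C_{11}$ be the leading $p_1\times p_1$ block of $C$. Then:*

1. *$\operatorname{vec}(\hat B_{10})\to0$ in probability;*
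2. *$\sqrt n\,\operatorname{vec}(\hat B_{11}-B_{01})\rightsquigarrow\mathcal N_{p_1q}(0,\Sigma\otimes C_{11}^{-1})$;*
3. *with probability tending to one, $\hat B$ and $B_0$ have the same zero rows.*

Parts (1) and (2) are the conclusions stated by MC. We include part (3) because their proof also addresses exact recovery of the zero rows.

The proof rests on one deterministic inequality. Let $\tilde B_1=(X_1^TX_1)^{-1}X_1^TY$, so that $\tilde B=(\tilde B_1^T,0)^T$ is the oracle estimate. Let $\kappa$ be the smallest eigenvalue of $X^TX$, and put

$$\alpha=\sum_{j\le p_1}w_j,\qquad \beta=\min_{j>p_1}w_j,\qquad G=X_0^T(Y-X\tilde B).$$

Expanding $R(\hat B)\le R(\tilde B)$ gives

$$\kappa\,\|\hat B-\tilde B\|\le\alpha+(2\|G\|-\beta)_+ . \tag{3.2}$$

Here $\kappa$ is of order $n$. On the scale $\sqrt n$, $\alpha$ vanishes, $G$ is bounded in probability and $\beta$ diverges. Hence $\hat B=\tilde B+o_P(n^{-1/2})$, and $\hat B$ inherits (1) and (2) from $\tilde B$.

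### 3.3 Necessity of the condition on the penalty

The next result shows that (A4) costs no generality. It is not used in the proof of Theorem 3.1. Write $C_{10}$ for the upper right $p_1\times(p-p_1)$ block of $C$.

**Proposition 3.2.** *Assume all conditions of Theorem 3.1 except (A4).*

*(a) Conclusion (1) holds. If $C_{10}=0$, conclusion (2) holds as well.*

*(b) Suppose that $B^*=\hat B_{\mathrm{LS}}$ and (A4) fails. Then conclusion (3) fails, and conclusion (2) fails unless $C_{10}=0$.*

For the least squares start, Theorem 3.1 and part (a) therefore cover every case in which the statement of MC is true, under either reading of $O(r^{-s})$.

*Remark.* The reading as an upper bound does admit false cases. Both penalties in Section 2 have bounded derivatives, so they meet the hypotheses in that reading with $s=1$ and $\lambda_n=n^{1/4}$. However, a bounded derivative is incompatible with (A4) when $\lambda_n/\sqrt n\to0$. Conclusion (2) thus fails for these penalties whenever $C_{10}\ne0$.

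A different inverse depth repairs this. With projection depth and $D^-=(1-D)^{1-s}$ for $0<s<1$, we get $p_F(r)=\{r/(c+r)\}^{1-s}$. This function satisfies (A2), and its derivative has exact order $r^{-s}$ at zero.

## 4 Orthogonal design and independent responses

In this setting MC study the estimation of $\theta$ from $z\sim N(\theta,1)$ by the thresholding rule

$$\hat\theta=\operatorname{sign}(z)\,[\,|z|-\lambda d(z)\,]_+ . \tag{4.1}$$

Here $d(z)$ is $p_F'$ evaluated at $|\hat\theta|$ in the exact version of the rule, and at $|z|$ in the approximate version. They bound its risk in their Theorem 4.1, using Stein's lemma and an expansion of $\hat\theta$. The same bound follows for both versions from two elementary estimates, with no assumption on the second derivative of $p_F$.

**Theorem 4.1.** *Suppose that $0\le p_F'\le c_1$ and $p_0=p_F'(0+)>0$. Let $\lambda=(\sqrt{0.5\log n}-1)/c_1$, where $n\ge8$ so that $\lambda>0$. Then for every $\theta$,*

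$$\mathbb E(\hat\theta-\theta)^2\le(2\log n-3)\left[\min(\theta^2,1)+\frac{c_1}{p_0(\sqrt{0.5\log n}-1)}\right].$$

*Remark.* As in the proof of MC, this is a bound for one coordinate, with ideal risk $\min(\theta^2,1)$. Summing it over $n$ coordinates multiplies the remainder term by $n$.

## 5 Conclusion

The one-step estimate has the oracle limit because it lies within $o_P(n^{-1/2})$ of the oracle estimate, and this can be shown before anything is known about its support. The same inequality shows what the penalty must do: its weights have to be small compared with $\sqrt n$ on the nonzero rows, and large compared with $\sqrt n$ on the zero rows. For a fixed reference distribution, this requires an inverse depth with infinite slope at the origin.

## A Proofs

### Proof of Theorem 3.1

We begin with the deterministic inequality.

**Lemma A.1.** *If $\kappa>0$, then (3.2) holds for every $Y$ and all weights $w_j\in[0,\infty]$ with $\alpha<\infty$.*

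*Proof.* Let $\Delta$ be a $p\times q$ matrix, with first $p_1$ rows $\Delta_1$ and remaining rows $\Delta_0$. Since $X_1^T(Y-X\tilde B)=0$,

$$\|Y-X(\tilde B+\Delta)\|^2=\|Y-X\tilde B\|^2+\|X\Delta\|^2-2\langle G,\Delta_0\rangle. \tag{A.1}$$

In passing from $\tilde B$ to $\tilde B+\Delta$, the penalty on the first $p_1$ rows falls by at most $\alpha\|\Delta_1\|$, by the triangle inequality. The penalty on the other rows rises from zero to at least $\beta\|\Delta_0\|$. Taking $\Delta=\hat B-\tilde B$, we get

$$0\ge R(\hat B)-R(\tilde B)\ge\kappa\|\Delta\|^2-\alpha\|\Delta_1\|-(2\|G\|-\beta)_+\|\Delta_0\|.$$

Both $\|\Delta_1\|$ and $\|\Delta_0\|$ are at most $\|\Delta\|$, so (3.2) follows. ∎

From now on $\Delta=\hat B-\tilde B$. The four quantities in (3.2) behave as follows.

- $\kappa/n$ tends to the smallest eigenvalue of $C$, which is positive.
- For $j\le p_1$, $r_j^*$ converges in probability to a positive number. Hence $\alpha=O_P(\lambda_n)=o_P(\sqrt n)$.
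- Let $H$ be the orthogonal projection onto the column space of $X_1$, and let $Z=(I-H)X_0$. Then $G=Z^TE$, so $\mathbb E\|G\|^2=\|Z\|^2\operatorname{Tr}\Sigma\le\|X_0\|^2\operatorname{Tr}\Sigma=O(n)$. Hence $\|G\|=O_P(\sqrt n)$.
- By (A3), the event $\max_{j>p_1}r_j^*\le M/\sqrt n$ has probability arbitrarily close to one when $M$ and $n$ are large. On this event $\beta\ge\lambda_np_F'(M/\sqrt n)$. Hence (A4) gives $\beta/\sqrt n\to\infty$ in probability.

The positive part in (3.2) therefore vanishes with probability tending to one, and $\sqrt n\,\|\Delta\|\to0$ in probability. This proves (1), because $\hat B_{10}=\Delta_0$. It also proves (2) by Slutsky's theorem, because

$$\sqrt n\,\operatorname{vec}(\tilde B_1-B_{01})\sim\mathcal N_{p_1q}\big(0,\ \Sigma\otimes(X_1^TX_1/n)^{-1}\big).$$

For the additional conclusion (3) we use the usual exclusion step. Let $B'$ be $\hat B$ with its lower block replaced by zero. By (A.1),

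$$0\ge R(\hat B)-R(B')\ge\big(\beta-2\|G-X_0^TX_1\Delta_1\|\big)\|\Delta_0\|.$$

The norm inside the parentheses is $O_P(\sqrt n)$, so $\Delta_0=0$ with probability tending to one. The rows of $\hat B_{11}$ are nonzero with probability tending to one, by (2). ∎

### Proof of Proposition 3.2

(a) The estimates for $\kappa$, $\alpha$ and $G$ above did not use (A4). Since $\beta\ge0$, inequality (3.2) still gives $\|\Delta\|=O_P(n^{-1/2})$, which implies (1).

Now compare $\hat B$ with the matrix obtained by replacing its upper block by $\tilde B_1$. By (A.1),

$$0\ge\|X_1\Delta_1\|^2+2\langle X_1\Delta_1,X_0\Delta_0\rangle-\alpha\|\Delta_1\|.$$

Hence $\kappa\|\Delta_1\|\le\alpha+2\|X_1^TX_0\|\,\|\Delta_0\|$. If $C_{10}=0$, the right side is $o_P(\sqrt n)$, and (2) follows as before.

(b) We show that, with positive probability, $\hat B$ stays too close to least squares. For a related equivalence between least squares and a weakly tuned adaptive lasso, see Amann and Schneider (2018, Corollary 2).

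As (A4) fails, there are $M,K>0$ such that $\lambda_np_F'(M/\sqrt n)\le K\sqrt n$ along a subsequence. We restrict attention to large $n$ in this subsequence. The least squares residual is orthogonal to $X$, so $R(\hat B)\le R(B^*)$ gives

$$\kappa\|\hat B-B^*\|^2\le\|X(\hat B-B^*)\|^2\le\|\hat B-B^*\|\sum_{j=1}^p w_j.$$

Let $\Omega_n$ be the event that $r_j^*\ge M/\sqrt n$ for every $j$. On this event all weights are at most $K\sqrt n$. Thus there is a constant $L$ such that

$$\sqrt n\,\|\hat B-B^*\|\le L\quad\text{on }\Omega_n. \tag{A.2}$$

Put $S_n=\sqrt n(\tilde B_1-B_{01})$ and $A_n=(X_1^TX_1)^{-1}X_1^TX_0$. Solving the normal equations by blocks gives

$$\sqrt n\,(B^*-B_0)=\begin{pmatrix}S_n-A_nT_n\\ T_n\end{pmatrix},\qquad T_n=\sqrt n\,(Z^TZ)^{-1}Z^TE. \tag{A.3}$$

The Gaussian matrices $S_n$ and $T_n$ are independent, because $X_1^TZ=0$. Moreover $A_n\to A=C_{11}^{-1}C_{10}$, and $Z^TZ/n$ tends to the Schur complement of $C_{11}$ in $C$, which is positive definite. Hence

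$$(S_n,T_n,A_nT_n)\rightsquigarrow(S,T,AT),$$

where $S$ and $T$ are independent, centered, nondegenerate Gaussian matrices, and $\operatorname{vec}(S)$ has the limit law in (2).

Let $\mathcal O$ be the open set of $(p-p_1)\times q$ matrices whose rows all have norm greater than $M+L$. The first $p_1$ rows of $B^*$ have nonzero limits, so $\mathbb P(\{T_n\in\mathcal O\}\setminus\Omega_n)\to0$. On $\{T_n\in\mathcal O\}\cap\Omega_n$, inequality (A.2) forces $\hat B_{10}\ne0$. Therefore

$$\liminf\mathbb P(\hat B_{10}\ne0)\ge\mathbb P(T\in\mathcal O)>0,$$

and (3) fails.

Finally suppose that $C_{10}\ne0$. Choose $i$ such that row $i$ of $A$ is nonzero, and let $\ell(\cdot)$ denote the $(i,1)$ entry of a matrix. There is a matrix $V$ with no zero row and with $\ell(AV)<0$. Its large positive multiples show that the open set $\{V\in\mathcal O:\ell(AV)<-L-1\}$ is nonempty. So $T$ lies in this set with some probability $\pi>0$.

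Fix $x\in\mathbb R$. By (A.2) and (A.3), on $\Omega_n$ the conditions

$$T_n\in\mathcal O,\qquad \ell(A_nT_n)<-L-1,\qquad \ell(S_n)>x$$

imply $\sqrt n\,\ell(\hat B_{11}-B_{01})>x+1$. If (2) held, the portmanteau theorem and independence would give

$$\mathbb P(\ell(S)>x+1)\ge\pi\,\mathbb P(\ell(S)>x)\quad\text{for every }x.$$

This is impossible, since for a nondegenerate normal variable the ratio of these two tail probabilities tends to zero as $x\to\infty$. ∎

### Proof of Theorem 4.1

Put $t=\lambda c_1>0$ and $N=2\log n-3=4t^2+8t+1$. By (4.1) we have $|\hat\theta-z|\le t$, so

$$\mathbb E(\hat\theta-\theta)^2\le(1+t)^2\le N.$$

Also $\hat\theta$ lies between $0$ and $z$, so $(\hat\theta-\theta)^2\le\theta^2+(z-\theta)^2$. Since $N\ge\max(1,t)$, this gives

$$\mathbb E(\hat\theta-\theta)^2\le\theta^2+1\le N(\theta^2+1/t).$$

Use the first bound when $|\theta|\ge1$ and the second otherwise. The risk is then at most $N[\min(\theta^2,1)+1/t]$, and $1/t\le c_1/(p_0t)$ because $p_0\le c_1$. ∎
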